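# The Least Input Relaxation for a CBF Governor in a Class of LTI Systems with Randomly Rotated Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how far the input limits must be relaxed for the control barrier function (CBF) governor of Yoon, Hussain, and Annaswamy to be feasible on its operating set. The plants considered are $\dot z=Az+Hu$, with $m$ states and $m$ inputs constrained to cubes, $\|A\|\le1$, and $H$ a uniformly random orthogonal matrix. If the squared off-diagonal entries of $A$ have a sum of order $m$, then with high probability the order of the least sufficient input amplitude above a fixed constant depends only on $m$ and $\tau=\operatorname{tr}A/m$. It is bounded for fixed $\tau<0$, is $m^{1/6}(\log m)^{1/3}$ for $\tau=0$, and is $\sqrt m$ for fixed $\tau>0$. The bounds match throughout the transition. The lower bound holds for every tuning of the governor and for every controller that keeps the whole output box invariant. For a decoupling PI design, the previously known relaxation threshold is at least of order $\sqrt m$ in all three regimes.

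## I. Introduction

A control barrier function (CBF) turns a constraint on the state into an inequality on the control action [1], [2]. When the actuators are also limited, these inequalities can contradict one another. Yoon, Hussain, and Annaswamy [3] study this difficulty for a CBF governor that modifies the command of a PI loop. They characterize its feasibility exactly and prove that feasibility is restored once the input limits are multiplied by a large enough gain $\varrho$. They also propose a procedure intended to keep $\varrho$ nearly minimal. We ask how small $\varrho$ can be.

The authors of [3] show with an unstable scalar plant that some relaxation can be unavoidable, and [4] adds low-order examples. Neither paper estimates how $\varrho$ grows with the number of channels. The authors of [5], [6] give compatibility conditions for CBF constraints and input limits, and the authors of [7] prove that verifying control invariance of a polytope in discrete time is coNP-complete. These results concern the testing of a given instance. Random actuation directions appear in [8], where the subject is stabilizability.

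The closest mathematical results come from high-dimensional geometry. Kashin's theorem gives representations with uniformly small coefficients in a redundant random frame [9], [10], and our dimension-free bound is a phenomenon of that kind. The authors of [11] obtain a cube-root law for random hyperplane tessellations by reversing the signs of many small coordinates at little cost; see also [12]. We borrow that idea for our lower bound.

In this paper, we consider plants $\dot z=Az+Hu$ with $z,u\in\mathbb R^m$, $\|A\|\le1$, and $H$ uniformly distributed on the orthogonal group. We identify an explicit quantity $R$ that depends only on $m$ and $\operatorname{tr}A$. The contributions, each valid with high probability, are the following.

1. A tuning of the governor is feasible with $\varrho$ of order $R$, and its operating set covers the whole output box.
2. If the off-diagonal part of $A$ has squared Frobenius norm of order $m$, no tuning is feasible for any $\varrho$ between a constant and a small multiple of $R$. For these $\varrho$, no controller of any kind keeps the whole box invariant.
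3. Under the same assumption, the threshold of [3] for a decoupling PI design is at least of order $\sqrt m$. If $\operatorname{tr}A/m$ also exceeds a small negative constant, static linear feedback needs the same order.

For these plants, the relaxation in [3] can therefore be improved to order $R$ and no further.

Section II poses the problem, and Section III recalls the governor. Section IV proves the matching bounds, and Section V compares them with existing designs. Propositions and lemmas are proved in the Appendix. Table I lists the main notation.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal Z$, $\varrho\mathcal U$ | output box, relaxed input box (3) |
| $\tau,\tau_m,\delta,R$ | normalized trace and derived scales (4) |
| $\hat z$, $F(\bar x)$, $\Omega$ | predicted output, feasible set, operating set (6)–(8) |
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
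| $v_T$, $t_+$ | $v$ with the entries outside $T$ set to zero; $\max\{t,0\}$ |
| $\asymp$ | equality up to constant factors |

## II. Problem Setting

We consider the plants of [3] in which every plant state is a constrained output:
$$\dot z=Az+Hu,\qquad y=C_{\rm reg}z+D_{\rm reg}u,\qquad \dot e_I=y-y_g .\tag{1}$$
All signals lie in $\mathbb R^m$, $y$ is the tracked output, and $y_g$ is the modified command. The controller is
$$u=-K_Pz-K_Ie_I ,\tag{2}$$
and the requirement is
$$z(t)\in\mathcal Z,\quad u(t)\in\varrho\,\mathcal U\quad\forall t\ge t_0,\qquad \mathcal Z=\mathcal U=[-1,1]^m .\tag{3}$$

**Problem 1.** Find the least $\varrho$ such that, from every $z(t_0)\in\mathcal Z$, some measurable input to $\dot z=Az+Hu$ satisfies (3).

**Assumption 1.**

- (A1) $A$ is deterministic with $\|A\|\le1$, and $H$ is Haar distributed on the orthogonal group.
- (A2) The closed-loop matrix of (1)–(2) is Hurwitz. The matrices $C_{\rm reg},D_{\rm reg},K_P,K_I$ are otherwise arbitrary and may depend on $H$.
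- (A3) $\sum_{i\ne j}A_{ij}^2\ge\kappa m$ for a constant $\kappa>0$.

Assumptions (A1) and (A2) imply the standing assumptions of [3], because the map from $u$ to $z$ has no zeros. The decoupling design $y=z$, $K_P=H^\top(A+2I)$, $K_I=H^\top$ always satisfies (A2).

Assumption (A3) is used only for lower bounds. It excludes plants such as $A=0$, which need no input. An example that satisfies it with $\kappa=1/2$ is the bank of oscillators
$$A=\tau I+\sqrt{1-\tau^2}\;I_{m/2}\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad|\tau|\le\tfrac12 .$$

Define
$$\tau:=\frac{\operatorname{tr}A}{m},\quad \tau_m:=\Big(\frac{\log m}{m}\Big)^{1/3},\quad \delta:=\max\{\tau_m,-\tau\},\quad R:=\tau_+\sqrt m+\sqrt{\frac{\log(e/\delta)}{\delta}} .\tag{4}$$
Then $R\ge1$. Since $\tau_m\sqrt m=\sqrt{\log m/\tau_m}$,
$$R\asymp\begin{cases}\sqrt{\log(e/|\tau|)/|\tau|}, & \tau\le-\tau_m,\\ m^{1/6}(\log m)^{1/3}, & |\tau|\le\tau_m,\\ \tau\sqrt m, & \tau\ge\tau_m .\end{cases}\tag{5}$$

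The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $\kappa$ where (A3) is assumed. Throughout, $m$ exceeds such a constant.

## III. I-O CBF Governor

Let $\bar x=(z;e_I)$. By (A2), $K_I$ is nonsingular, since a kernel vector of $K_I$ would give one of the closed-loop matrix. Hence $(z,u)$ are coordinates for $\bar x$. When $y_g=\zeta$,
$$\dot u=-K_P\dot z-K_I(y-\zeta),$$
so at each state $\zeta\mapsto\dot u$ is an affine bijection.

The governor of [3] has parameters $\alpha_1,\alpha_2,\alpha_u,\alpha_g>0$. We write it in terms of the predicted output
$$\hat z:=z+\dot z/\alpha_1,\qquad\text{that is,}\qquad \alpha_1\hat z=(\alpha_1I+A)z+Hu .\tag{6}$$
The barriers $\psi_1^\pm$ of [3] equal $\alpha_1(\mathbf 1\mp\hat z)$. The governor takes $y_g$ to be the point nearest to the external command $y_{\rm cmd}$ in
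$$F(\bar x):=\{\zeta:\ \hat z+\dot{\hat z}/\alpha_2\in\mathcal Z,\ \ u+\dot u/\alpha_u\in\varrho\,\mathcal U,\ \ \|\zeta\|_\infty\le\alpha_g\},\tag{7}$$
and its operating set is
$$\Omega:=\{\bar x:\ z\in\mathcal Z,\ \hat z\in\mathcal Z,\ u\in\varrho\,\mathcal U\}.\tag{8}$$
There are no internal dynamics, so $\Omega$ is compact and equals the set $S_E$ used in the design procedure of [3].

The governor satisfies *simultaneous input and output constraint feasibility* (SIOCF) on $\Omega$ if the following holds. For every initial state in $\Omega$ and every bounded piecewise continuous command, the governed loop has a unique solution on $[t_0,\infty)$, and this solution stays in $\Omega$. By [3, Prop. 1 and Thm. 1], SIOCF on $\Omega$ holds if and only if $F(\bar x)\ne\varnothing$ for all $\bar x\in\Omega$.

**Problem 2.** Find the least $\varrho$ such that the governor satisfies SIOCF on $\Omega$ for some $(\alpha_1,\alpha_2,\alpha_u,\alpha_g)$.

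## IV. Solution to Problems 1 and 2

### A. Reduction of the Feasibility Condition

This subsection applies to any orthogonal $H$, under (A2). Define
$$\Phi_\alpha(p):=\|\alpha p+A^\top p\|_1-\alpha\|p\|_1 .$$

**Proposition 1.** *Let $\alpha_1=\alpha_2=\alpha_u=\alpha$, and suppose that*
$$\Phi_\alpha(Hq)\le\varrho\|q\|_1\qquad\forall q\in\mathbb R^m .\tag{9}$$
*Then the governor satisfies SIOCF on $\Omega$ for all sufficiently large $\alpha_g$, and every $z\in\mathcal Z$ is the output of a state in $\Omega$.*

Since $\Phi_\alpha(Hq)\le\|A^\top Hq\|_1\le\sqrt m\|q\|_1$, the value $\varrho=\sqrt m$ always suffices.

A lower bound needs more than a violation of (9). The set $\Omega$ changes with $\alpha_1$ and $\varrho$, so a tuning might exclude the offending states. The following definition rules this out.

**Definition 1.** A pair $(q,w)\in\mathbb R^m\times\{\pm1\}^m$ is a *$\varrho$-conflict* if $p:=Hq$ satisfies $w_jp_j\ge0$ for all $j$ and $p^\top Aw>\varrho\|q\|_1$. The conflict is *unavoidable* if for every $d\in\mathbb R^m$, with $f:=Hd$, there is $z\in\mathcal Z$ such that
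$$f^\top(z-w)\ge0,\qquad f^\top Az\ge\varrho\,\ell_q(d),\tag{10}$$
where $\ell_q(d):=\sum_{q_i\ne0}\operatorname{sgn}(q_i)d_i-\sum_{q_i=0}|d_i|$.

**Proposition 2.** *Let $(q,w)$ be a $\varrho$-conflict.*

*(a) From $z(t_0)=w$, every measurable input with values in $\varrho\,\mathcal U$ drives $z$ out of $\mathcal Z$.*

*(b) If the conflict is unavoidable, then for all $(\alpha_1,\alpha_2,\alpha_u,\alpha_g)$ there is $\bar x\in\Omega$ with $F(\bar x)=\varnothing$.*

### B. Properties of a Random Rotation

Part (a) of the first lemma says that a random rotation sends every nearly sparse vector close to a typical Gaussian vector. Its proof uses a symmetry argument of Schechtman [13] together with Talagrand's majorizing measure theorem.

**Lemma 1.** *Let $n\in\{m-1,m\}$, and let $W$ be a uniformly random linear isometry from $\mathbb R^n$ onto a fixed subspace $V\subseteq\mathbb R^m$. Each of the following holds with probability at least $1-C/m^2$.*

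*(a) Fix a Borel set $\mathcal T\subseteq\mathbb R^m$ of standard Gaussian measure at least $1/2$. For every unit vector $d$, with $k:=\|d\|_1^2$, there is $\gamma\in\mathcal T$ such that*
$$\|\sqrt m\,Wd-\gamma\|^2\le Ck\log(em/k).$$

*(b) Fix $v$ with $\|v\|\le\sqrt m$, and fix $\epsilon\in[m^{-1/2},1/2]$. Then $\|W^\top v\|_\infty\le C\sqrt{\log m}$, and*
$$|v^\top Wd|\le C\sqrt{\log(1/\epsilon)}\,\|d\|_1+C\sqrt{\epsilon m}\,\|d\|\qquad\forall d .$$

*(c) Fix a unit vector $v\in V$ and an integer $k\in[\sqrt m,cm]$. At least $k$ entries of $W^\top v$ have modulus at least $\frac12\sqrt{\log(m/k)/m}$.*

For $g,\gamma\in\mathbb R^m$, write $s:=\operatorname{sgn}g$ and $a:=A^\top g$. Let $G$ be the set of $j$ with $s_j\gamma_j\le-2$ and $s_j(A^\top\gamma)_j\le-1$, and define
$$N_r:=\#\{j\in G:\ |g_j|\le r,\ s_ja_j\le-1\},\qquad N:=\#\{j\in G:\ s_ja_j\ge1\},$$
$$M_r:=\sum_j(1+a_j^2)\,\mathbb 1\{|g_j|\le r(1+|\gamma_j|)\}.$$

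**Lemma 2.** *Let $g$ and $\gamma$ be independent standard Gaussian vectors.*

*(a) $a^\top s$ has mean $\sqrt{2/\pi}\,\tau m$ and variance at most $Cm$.*

*(b) Under (A3), there are constants $0<c_0\le1\le C_0$ such that, with probability at least $1-Cm^{-1/2}$,*
$$\|g\|,\|\gamma\|\le2\sqrt m,\qquad \|g\|_1\ge\tfrac34m,\qquad N\ge c_0m,$$
$$N_r\ge c_0rm,\qquad M_r\le C_0rm\qquad\forall r\in[m^{-1/2},1].$$

We call a pair $(g,\gamma)$ *regular* if it satisfies the inequalities in (b).

### C. A Sufficient Relaxation

The first main result does not require $A$ to be stable.

**Theorem 1.** *Under (A1) and (A2), there are absolute constants $C_\alpha$ and $C$ such that the following holds with probability at least $1-C/m^2$. If*
$$\alpha_1=\alpha_2=\alpha_u=C_\alpha/\delta\qquad\text{and}\qquad\varrho\ge CR,$$
*then the governor satisfies SIOCF on $\Omega$ for all sufficiently large $\alpha_g$, and every $z\in\mathcal Z$ is the output of a state in $\Omega$.*

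*Proof.* We verify (9). Fix $\epsilon\in(0,1/4]$ and let $\alpha=1/\epsilon$.

*Step 1.* Let $B:=\{j:|g_j|\le2\epsilon(1+|a_j|)\}$. Let $\mathcal T$ consist of the vectors $g$ with nonzero entries such that
$$a^\top s\le\sqrt{2/\pi}\,\tau m+C\sqrt m,\qquad\sum_{j\in B}|a_j|\le C\epsilon m,\qquad\sum_{j\notin B}\frac{a_j^2}{g_j^2}\le\frac{Cm}{\epsilon}.\tag{11}$$
For Gaussian $g$, write $a_j=A_{jj}g_j+a_j^0$. Here $a_j^0$ is a centered Gaussian of variance at most one, independent of $g_j$.

If $j\in B$, then $|g_j|\le4\epsilon(1+|a_j^0|)$ and $|a_j|\le1+2|a_j^0|$. If $j\notin B$, then $|g_j|>2\epsilon$ and $a_j^2/g_j^2\le2+2(a_j^0)^2/g_j^2$. Integrating first over $g_j$ shows that the two sums in (11) have means $O(\epsilon m)$ and $O(m/\epsilon)$. By Markov's inequality and Lemma 2(a), $\mathcal T$ has Gaussian measure at least $1/2$ when $C$ is large.

*Step 2.* Let $p=g+h$ with $g\in\mathcal T$, and let $w\in\{\pm1\}^m$ be a sign vector of $\alpha p+A^\top p$. Then
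$$\Phi_\alpha(p)=a^\top w+h^\top Aw+\alpha\sum_j(w_jp_j-|p_j|).$$
Each term of the sum is nonpositive, and it is at most $-2(|g_j|-|h_j|)_+$ when $w_j\ne s_j$. Therefore
$$\Phi_\alpha(p)\le a^\top s+\sqrt m\|h\|+2\sum_j\big(|a_j|-\alpha(|g_j|-|h_j|)_+\big)_+ .$$
The $j$th summand is at most $|a_j|$. For $j\notin B$ it vanishes unless $|h_j|>|g_j|/2$, so it is at most $2|a_j||h_j|/|g_j|$. The Cauchy–Schwarz inequality and (11) give
$$\Phi_\alpha(g+h)\le\big(\sqrt{2/\pi}\,\tau+C\epsilon\big)m+C\sqrt m+C\sqrt{m/\epsilon}\,\|h\| .\tag{12}$$

*Step 3.* On the event of Lemma 1(a), every unit vector $q$ satisfies $\sqrt mHq=g+h$ with $g\in\mathcal T$ and $\|h\|^2\le Ck\log(em/k)$, where $k=\|q\|_1^2\ge1$. The function $k\log(em/k)$ increases on $(0,m]$. Treating $k\ge\epsilon^4m$ and $k<\epsilon^4m$ separately gives
$$k\log(em/k)\le4k\log(e/\epsilon)+4\epsilon^3m .$$
Substituting in (12) and using homogeneity, we obtain
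$$\frac{\Phi_\alpha(Hq)}{\|q\|_1}\le\sqrt m\,\big(\sqrt{2/\pi}\,\tau+C\epsilon\big)_++C\sqrt{\frac{\log(e/\epsilon)}{\epsilon}}\qquad\forall q\ne0 .\tag{13}$$
Take $\epsilon=\delta/C_\alpha$ with $C_\alpha$ large. If $\delta=-\tau$, the first term vanishes. If $\delta=\tau_m$, it is at most $(\tau_++\tau_m)\sqrt m\le CR$. The second term is at most $CR$ in both cases, and Proposition 1 completes the proof. ∎

### D. A Necessary Relaxation

From now on write $H=[\,g/\|g\|\ \ W\,]$. Here $g$ is standard Gaussian and, given $g$, $W$ is a uniformly random isometry from $\mathbb R^{m-1}$ onto $g^\perp$. We split vectors as $d=(d_1;d')$ accordingly. The following deterministic lemma is used to verify (10).

**Lemma 3.** *Let $q_1>0$, and let $q'$ have $k\ge0$ nonzero entries. Let $w\in\{\pm1\}^m$ satisfy $|a^\top w|\le4g^\top w$ and*
$$4|w^\top Wd'|+|(Aw)^\top Wd'|\le\tfrac\varrho2\big(\|d'\|_1+\sqrt k\|d'\|\big)\qquad\forall d' .\tag{14}$$
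*Given $d$, set $t:=d_1/\|g\|$, $f:=Hd=tg+Wd'$, and*
$$I:=\{j:\ w_jf_j\le0,\ w_j(A^\top f)_j\le-\tfrac12\}.$$
*Then there is $z\in\mathcal Z$ with $f^\top(z-w)\ge0$ and*
$$f^\top Az-\varrho\,\ell_q(d)\ \ge\ t_+\big(a^\top w-\varrho\|g\|\big)+\tfrac\varrho2\big(\|d'\|_1-5\sqrt k\|d'\|\big)+\tfrac12|I| .\tag{15}$$

We now state the second main result.

**Theorem 2.** *Under (A1)–(A3), there are $\varrho_0,c,C>0$, depending only on $\kappa$, such that with probability at least $1-Cm^{-1/4}$ the following hold for every $\varrho$ with $\varrho_0\le\varrho\le cR$.*

*(a) There is a vertex of $\mathcal Z$ from which no measurable input satisfies (3).*

*(b) For every PI design satisfying (A2) and every $(\alpha_1,\alpha_2,\alpha_u,\alpha_g)$, the governor does not satisfy SIOCF on $\Omega$.*

*Proof.* By Proposition 2, it suffices to find an unavoidable $\varrho$-conflict for each such $\varrho$. By Lemma 2(a) and Chebyshev's inequality, with probability at least $1-Cm^{-1/4}$,
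$$a^\top s\ge\sqrt{2/\pi}\,\tau m-m^{5/8}\ge-2\delta m .\tag{16}$$
Set
$$\theta:=\frac{c_0}{4C_0+12},\qquad\Gamma:=\frac{64C_0}{\theta^2},\qquad\epsilon_*:=\frac{8\delta}{c_0}.$$
We will choose a small constant $c_1$ and then a small constant $\epsilon_0$. The constants $C,C_1,C_2$ in the estimates of Steps 1–3 do not depend on these two choices.

Fix $\epsilon\in[\epsilon_*,\epsilon_0]$, and let $L:=\log(1/\epsilon)$ and $k:=\lceil\Gamma\epsilon m/L\rceil$. Since $\tau_m\le\epsilon\le\epsilon_0$,
$$\sqrt m\le k\le\epsilon m\le kL,\qquad k\log(em/k)\le C\epsilon m,\qquad L\le\epsilon^3m .\tag{17}$$
Steps 1–3 construct, outside a further event of probability $Cm^{-1/2}$, one pair that is an unavoidable $\varrho$-conflict whenever
$$C_1\sqrt L\le\varrho\le c_1\sqrt{L/\epsilon}.\tag{18}$$

*Step 1: perturbing the first column.* Let
$$T:=\{j:\ |g_j|\le\epsilon,\ s_ja_j\le-1\}.$$
Reversing $s_j$ for $j\in T$ increases $a^\top s$ and requires only a small change in $g_j$. We produce this change using $k$ columns of $W$.

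Write the projection of $-s_T$ onto $g^\perp$ as $\nu v$, with $\nu\ge0$ and $v$ a unit vector in $g^\perp$. Let $\xi$ equal $\operatorname{sgn}(W^\top v)/\sqrt k$ on the $k$ entries of $W^\top v$ of largest modulus, and zero elsewhere. Lemma 1(c), applied conditionally on $g$, gives
$$\chi:=v^\top W\xi\ge\tfrac12\sqrt{kL/m}\ge\tfrac12\sqrt{\Gamma\epsilon}.$$

Let $P$ be the projection onto $\{g,v\}^\perp$. Multiplying $W$ on the left by an orthogonal map that fixes $g$ and $v$ changes neither its conditional law nor $\xi$. Hence, given $g$, the direction of $PW\xi$ is uniform. On an enlarged probability space we may therefore write
$$W\xi=\chi v+\sqrt{1-\chi^2}\;P\gamma/\|P\gamma\|,$$
where $\gamma$ is standard Gaussian and independent of $g$.

Outside an event of probability $Cm^{-1/2}$, the pair $(g,\gamma)$ is regular, $\|P\gamma\|\ge\sqrt m/2$, and $|\gamma^\top v|\le m^{1/4}$. Then $c_0\epsilon m\le N_\epsilon\le|T|\le M_\epsilon\le C_0\epsilon m$, and
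$$|T|\ge\nu^2=|T|-(s_T^\top g)^2/\|g\|^2\ge(1-2\epsilon^2)|T| .$$
In particular $|\gamma^\top v|\le\nu$.

Set $\lambda:=2\epsilon\nu/\chi$, so that $\lambda\le\theta\epsilon\sqrt m/2$. Then $\lambda W\xi=2\epsilon\nu v+\sigma P\gamma$ with $0\le\sigma\le\theta\epsilon$. This vector differs by a multiple of $g$ from
$$h:=-\beta s_T+\sigma\gamma,\qquad\beta:=2\epsilon-\sigma\gamma^\top v/\nu\in(\epsilon,3\epsilon).$$
For small $\epsilon_0$ we have $\|h\|\le3\theta\epsilon\sqrt m$.

Define $p:=g+h$ and $q:=H^\top p$. Then $q'=\lambda\xi$ and $0<q_1\le3\sqrt m$. By (17),
$$\|q\|_1\le3\sqrt m+\lambda\sqrt k\le C\epsilon^{3/2}m/\sqrt L .\tag{19}$$

*Step 2: the conflict.* Let $w_j:=-s_j$ if $s_jp_j<0$, and $w_j:=s_j$ otherwise. Then $w_jp_j\ge0$ for all $j$. Call $j$ *reversed* if $w_j\ne s_j$.

Every index counted by $N_\epsilon$ is reversed, because there $s_jp_j\le\epsilon-\beta<0$. A reversed index outside $T$ satisfies $|g_j|\le\theta\epsilon|\gamma_j|$. Thus at most $M_\epsilon\le C_0\epsilon m$ indices are reversed.

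A reversed index contributes at least $2$ to $a^\top(w-s)$ if it lies in $T$, and at least $-(1+a_j^2)$ otherwise. Hence
$$a^\top(w-s)\ge2N_\epsilon-M_{\theta\epsilon}\ge(2c_0-C_0\theta)\epsilon m .$$
Also $a^\top s\ge-c_0\epsilon m/4$ by (16), and $|h^\top Aw|\le3\theta\epsilon m$. The choice of $\theta$ gives
$$a^\top w\ge c_0\epsilon m,\qquad p^\top Aw\ge c_0\epsilon m .\tag{20}$$
By (18) and (19), $\varrho\|q\|_1\le Cc_1\epsilon m$. For small $c_1$, the pair $(q,w)$ is therefore a $\varrho$-conflict.

*Step 3: the conflict is unavoidable.* We first check the hypotheses of Lemma 3. Since $\|w-s\|\le2\sqrt{C_0\epsilon m}$, we have $g^\top w\ge m/2$, while $|a^\top w|\le2m$.

Apply Lemma 1(b), conditionally on $g$, to the vectors $s$ and $As$. Together with the bound on $\|w-s\|$ and $\epsilon m\le kL$, this shows that the left side of (14) is at most $C\sqrt L(\|d'\|_1+\sqrt k\|d'\|)$. So (14) holds under (18) for a suitable $C_1$.

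By (17), (18), and (20),
$$a^\top w-\varrho\|g\|\ge(c_0-2c_1)\epsilon m\ge c_0\epsilon m/2 .\tag{21}$$

Condition (10) is positively homogeneous in $d$ and trivial for $d=0$. With $r:=\|d'\|/\sqrt m$, we may thus assume $\max\{|t|,r\}=1$. We must show that the right side of (15) is nonnegative. This is clear if $\|d'\|_1\ge5\sqrt k\|d'\|$, so assume the contrary.

Let $\mathcal T_g$ be the set of $\tilde\gamma$ for which $(g,\tilde\gamma)$ is regular. By Lemma 2(b) and Markov's inequality, $\mathcal T_g$ has Gaussian measure at least $1/2$, except for a set of $g$ of probability $Cm^{-1/2}$. Lemma 1(a), applied conditionally on $g$, and (17) give, simultaneously for all such $d$,
$$f=tg+r(\tilde\gamma+\omega),\qquad\tilde\gamma\in\mathcal T_g,\qquad\|\omega\|^2\le C\epsilon m .$$
All but $C_0\epsilon m+5\|\omega\|^2\le C_2\epsilon m$ indices satisfy $w_j=s_j$, $|\omega_j|\le1$, and $|(A^\top\omega)_j|\le\frac12$. If such an index lies in the set $G$ of the pair $(g,\tilde\gamma)$, then
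$$w_jf_j\le t|g_j|-r,\qquad w_j(A^\top f)_j\le t\,s_ja_j-r/2 .$$
It therefore belongs to $I$ if $t\ge0$ and it is counted by $N_r$, or if $t<0$ and it is counted by $N$. Consequently,
$$|I|\ge c_0rm-C_2\epsilon m\ \ \text{ if }r\ge m^{-1/2},\qquad|I|\ge c_0m-C_2\epsilon m\ \ \text{ if }t<0 .$$
By (18), the middle term of (15) is at least $-4c_1\sqrt\Gamma\,rm$.

*Case (i): $r\ge2C_2\epsilon/c_0$.* Here $|I|/2\ge c_0rm/4$, which outweighs the middle term for small $c_1$.

*Case (ii): $r<2C_2\epsilon/c_0$.* For small $c_1$, the middle term is at least $-c_0\epsilon m/4$. For small $\epsilon_0$ we have $r<1$, so $t=\pm1$. If $t=1$, the first term outweighs the middle term by (21). If $t=-1$, the last term does, since $|I|/2\ge c_0m/4$.

Hence the conflict is unavoidable.

*Step 4: covering the range of $\varrho$.* Let $\varrho_0:=C_1\sqrt{\log(2/\epsilon_0)}$. If $\epsilon_*>\epsilon_0$, then $\tau\le-c$ and $R\le C$, so the range in the theorem is empty when its constant $c$ is small.

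Otherwise apply Steps 1–3 to every $\epsilon=2^i\epsilon_*\le\epsilon_0$ with $i\ge0$. There are $O(\log m)$ such values, so the total failure probability remains $O(m^{-1/4})$. For small $\epsilon_0$, consecutive intervals (18) overlap. Their union contains all $\varrho$ with
$$\varrho_0\le\varrho\le c\sqrt{\log(e/\delta)/\delta}.\tag{22}$$
By (5), this proves the theorem when $\tau\le\tau_m$.

If $\tau>\tau_m$, also take $q=e_1$ and $w=s$. By (16),
$$(Hq)^\top As=a^\top s/\|g\|>\tau\sqrt m/4 .$$
By the first part of Lemma 1(b), (14) holds with $k=0$ once $\varrho\ge C\sqrt{\log m}$. For $C\sqrt{\log m}\le\varrho\le\tau\sqrt m/4$, all three terms in (15) are then nonnegative, so $(e_1,s)$ is an unavoidable $\varrho$-conflict. The range (22) extends beyond $C\sqrt{\log m}$, and $R\asymp\tau\sqrt m$. This completes the proof. ∎

Theorems 1 and 2 show that, among $\varrho\ge\varrho_0$, the answers to Problems 1 and 2 are both of order $R$ with high probability. Within a constant factor, the governor then needs no more input authority than the best controller that keeps $\mathcal Z$ invariant.

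*Remark 1.* For $\tau>\tau_m$, the largest conflict constructed involves one saturated actuator, as in the scalar example of [3]. For $\tau=0$, it involves on the order of $(m/\log m)^{2/3}$ saturated actuators. It occurs even for the undamped oscillator bank, which has no unstable mode. With $H=I$, the same plant satisfies (9) for $\varrho=1$.

## V. Comparison with Existing Designs

The proof of [3, Thm. 2] gives an explicit threshold $\varrho^\star$, whose defining property is recalled in the Appendix. We compare $R$ with this threshold and with static linear feedback. It is known that nonlinear controllers can outperform linear ones in peak-amplitude problems [14]. Part (b) below measures this gap in the present setting.

**Proposition 3.** *Under (A1)–(A3), there is $c>0$, depending only on $\kappa$, such that the following hold with probability at least $1-Cm^{-1/2}$.*

*(a) If $y=z$ and $K_I=k_IH^\top$ with $k_I>0$, then $\varrho^\star\ge c\sqrt m$ for all $(\alpha_1,\alpha_2,\alpha_u)$.*

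*(b) If $\tau\ge-c$, every feedback $u=Kz$ that makes $\mathcal Z$ forward invariant satisfies $\max_{z\in\mathcal Z}\|Kz\|_\infty\ge c\sqrt m$.*

*Remark 2.* Take the oscillator bank with the decoupling PI design and nominal input box $\varrho_0\,\mathcal U$. Let $\tau$ be zero or a sufficiently small fixed negative number. By Theorem 2, with high probability the design procedure of [3] finds no feasible tuning at the nominal limits, so it falls back on its threshold. The resulting amplitude exceeds that of Theorem 1 by a factor of order at least $(m/\log m)^{1/3}$ when $\tau=0$, and at least $\sqrt m$ when $\tau<0$. The procedure is therefore not minimal within any dimension-free factor.

## VI. Conclusions

This paper gives the exact order of the input relaxation, above a fixed constant, that the I-O CBF Governor needs for fully actuated, coupled plants with randomly rotated actuators. The order changes from a constant to $\sqrt m$ as the normalized trace passes through zero. It equals $m^{1/6}(\log m)^{1/3}$ in a window of width $(\log m/m)^{1/3}$. Equal CBF gains attain this order, and neither retuning nor a different controller that keeps the whole output box invariant improves it. The results do not cover plants with internal dynamics or operating sets smaller than $\Omega$, and the constants have not been optimized.

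## Appendix

### A. Proof of Proposition 1

The support functions of $(\alpha I+A)\mathcal Z$ and $\alpha\mathcal Z-\varrho H\mathcal U$ at $p=Hq$ are $\|\alpha p+A^\top p\|_1$ and $\alpha\|p\|_1+\varrho\|q\|_1$. By (9), the first set is contained in the second. Thus every $z^\circ\in\mathcal Z$ admits $u^\circ\in\varrho\,\mathcal U$ with
$$(\alpha I+A)z^\circ+Hu^\circ\in\alpha\mathcal Z .$$
By (6), the state $(z^\circ,u^\circ)$ lies in $\Omega$, which proves the last claim.

Given $\bar x\in\Omega$, take $z^\circ=\hat z$ and choose $\zeta$ so that $u+\dot u/\alpha=u^\circ$. Differentiating (6) gives
$$\alpha(\hat z+\dot{\hat z}/\alpha)=(\alpha I+A)\hat z+Hu^\circ\in\alpha\mathcal Z .$$
This $\zeta$ is a linear function of $(\bar x,u^\circ)$, which ranges over a bounded set. Hence $\zeta\in F(\bar x)$ for all $\bar x\in\Omega$ once $\alpha_g$ is large. ∎

### B. Proof of Proposition 2

*(a)* The vertex $w$ maximizes $p^\top z$ over $\mathcal Z$. For almost all $t$ near $t_0$,
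$$p^\top\dot z=p^\top Az+q^\top u\ge p^\top Az-\varrho\|q\|_1>0 .$$
Hence $z$ leaves $\mathcal Z$.

*(b)* Let $\mathcal U_q$ be the face of $\varrho\,\mathcal U$ on which $u_i=-\varrho\operatorname{sgn}q_i$ whenever $q_i\ne0$. Consider the compact convex set
$$\{(\alpha_1I+A)z+Hu-\alpha_1w:\ z\in\mathcal Z,\ u\in\mathcal U_q\}.$$
Its support function at $f=Hd$ is
$$\max_{z\in\mathcal Z}\big[f^\top Az+\alpha_1f^\top(z-w)\big]-\varrho\,\ell_q(d),$$
which is nonnegative by (10). The set therefore contains $0$. By (6), there is a state in $\Omega$ with $\hat z=w$ and $u\in\mathcal U_q$.

Suppose that $\zeta$ is feasible at this state. Then (7) gives $w_j\dot{\hat z}_j\le0$ and $q_i\dot u_i\ge0$ for all $i,j$. Thus $p^\top\dot{\hat z}\le0$ and $q^\top\dot u\ge0$.

On the other hand, $\dot z=\alpha_1(w-z)$ and (6) give $(\alpha_1I+A)\dot z=\alpha_1(Aw+Hu)$. Differentiating (6),
$$\alpha_1p^\top\dot{\hat z}=\alpha_1\big(p^\top Aw-\varrho\|q\|_1\big)+q^\top\dot u>0 ,$$
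which is a contradiction. ∎

### C. Proof of Lemma 1

We use two standard results. In both, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

- *Concentration* [15, Ch. 5]. A 1-Lipschitz function of a standard Gaussian vector, or of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$, differs from its mean by a variable of $\psi_2$-norm at most $C$.
- *Talagrand's theorem* [16, Thm. 4.1]. Let $D$ be a subset of the unit ball, and suppose $\|X_d-X_{\tilde d}\|_{\psi_2}\le C\|d-\tilde d\|$ on $D$. Then, with probability at least $1-e^{-t^2}$,
$$\sup_{d,\tilde d\in D}|X_d-X_{\tilde d}|\le C\Big(\mathbb E\sup_{d\in D}\gamma^\top d+t\Big),$$
where $\gamma$ is standard Gaussian.

For standard Gaussian $\gamma\in\mathbb R^n$ and $t\ge0$, let $S_t$ be the Euclidean norm of the vector with entries $(|\gamma_i|-t)_+$. Then
$$|\gamma^\top d|\le t\|d\|_1+S_t\|d\|,\qquad\mathbb ES_t^2\le me^{-t^2/2}.\tag{23}$$

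*(a)* Let $X_d:=\operatorname{dist}(\sqrt mWd,\mathcal T)$. For distinct unit vectors $d,\tilde d$, the vectors $d^\pm:=(d\pm\tilde d)/2$ are orthogonal. Given $Wd^+$, the direction of $Wd^-$ is uniform in a subspace of dimension at least $m-2$. The difference $X_d-X_{\tilde d}$ is an odd function of this direction, with Lipschitz constant $\sqrt m\|d-\tilde d\|$. It has mean zero, so concentration gives $\|X_d-X_{\tilde d}\|_{\psi_2}\le C\|d-\tilde d\|$.

For an integer $1\le k\le n$, let $D_k$ be the set of unit vectors with $\|d\|_1^2\le k$. Taking $t^2=2\log(em/k)$ in (23) gives
$$\mathbb E\sup_{d\in D_k}\gamma^\top d\le C\sqrt{k\log(em/k)} .$$
Apply Talagrand's theorem with $t^2=3\log m$, and note that $\log m\le k\log(em/k)$. With probability at least $1-m^{-2}$,
$$X_d\le X_{e_1}+C\sqrt{k\log(em/k)}\qquad\forall k,\ \forall d\in D_k .$$

It remains to bound $X_{e_1}$. Let $\gamma$ be standard Gaussian in $\mathbb R^m$, and let $P_V$ project onto $V$. The vector $\sqrt mWe_1$ is distributed as $\sqrt mP_V\gamma/\|P_V\gamma\|$, whose mean square distance from $\gamma$ is at most $C$. Hence $X_{e_1}\le C$ with probability at least $1/4$. By concentration, $X_{e_1}\le C\sqrt{\log m}$ with probability at least $1-m^{-2}$. Rounding $\|d\|_1^2$ up to an integer changes only the constant.

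*(b)* The vector $W^\top v$ has a uniform direction and norm at most $\sqrt m$. It can be written as $\rho\gamma$ with $\gamma$ standard Gaussian, where $0\le\rho\le2$ outside an event of probability $e^{-cm}$. A union bound gives the first claim. For the second, use (23) with $t^2=2\log(1/\epsilon)$. By concentration, $S_t\le2\sqrt{\epsilon m}$ outside an event of probability $2e^{-c\epsilon m}$.

*(c)* Write $W^\top v=\gamma/\|\gamma\|$. For small $k/m$, each $|\gamma_i|$ exceeds $\sqrt{\log(m/k)}$ with probability at least $4k/m$. By Chernoff's inequality, outside an event of probability $Ce^{-ck}$, at least $k$ entries do so and $\|\gamma\|\le2\sqrt m$. ∎

### D. Proof of Lemma 2

*(a)* We have
$$a^\top s=\sum_jA_{jj}|g_j|+\sum_{i\ne j}A_{ij}g_is_j .$$
The first sum has mean $\sqrt{2/\pi}\,\tau m$ and variance at most $m$. The terms of the second sum are centered, and terms belonging to different unordered pairs $\{i,j\}$ are uncorrelated. Its variance is therefore at most $2\sum_{i,j}A_{ij}^2\le2m$.

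*(b) Step 1.* We recall a standard variance bound. Let $Z$ be standard Gaussian, and let $P_j$ be orthogonal projections with $\sum_jP_j\preceq\Lambda I$. If each $Y_j$ is a square-integrable function of $P_jZ$, then
$$\operatorname{Var}\sum_jY_j\le\Lambda\sum_j\operatorname{Var}Y_j .\tag{24}$$
To see this, center the $Y_j$, and let $Y:=\sum_jY_j$ and $E_j:=\mathbb E[\,\cdot\mid P_jZ]$. Identify the Hermite polynomials of degree $l\ge1$ with symmetric $l$-tensors. On these, $E_j$ acts as $P_j^{\otimes l}\preceq P_j\otimes I^{\otimes(l-1)}$. Hence $\sum_j\mathbb E(E_jY)^2\le\Lambda\,\mathbb EY^2$. Applying the Cauchy–Schwarz inequality to $\mathbb EY^2=\sum_j\mathbb E[Y_jE_jY]$ gives (24).

*Step 2.* Let $A^0$ be the off-diagonal part of $A$, with columns $A_j^0$. Then $\|A^0\|\le2$ and $\|A_j^0\|\le1$. By (A3), the set $J:=\{j:\|A_j^0\|^2\ge\kappa/2\}$ has at least $\kappa m/2$ elements.

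For each $j$, the four variables $g_j$, $\gamma_j$, $g^\top A_j^0$, $\gamma^\top A_j^0$ are independent. For $j\in J$ and $r\le1$, the event
$$0<g_j\le r,\qquad g^\top A_j^0\le-2,\qquad-3\le\gamma_j\le-2,\qquad\gamma^\top A_j^0\le-4$$
has probability at least $cr$, and it implies that $j$ is counted by $N_r$. Taking $r=1$ and requiring $g^\top A_j^0\ge2$ instead shows that $j$ is counted by $N$ with probability at least $c$.

Whether $j$ is counted depends only on the projections of $g$ and $\gamma$ onto $\operatorname{span}\{e_j,A_j^0\}$. Summed over $J$, these projections are bounded by $(1+8/\kappa)I$. Apply (24) and Chebyshev's inequality to the counts restricted to $J$. This gives $N_r\ge crm$ with probability at least $1-C/(rm)$, and $N\ge cm$ with probability at least $1-C/m$.

*Step 3.* Let $\eta$ be a third independent standard Gaussian vector, and set
$$Y_j:=(a_j+\eta_j)^2\,\mathbb 1\{|g_j|\le r(1+|\gamma_j|)\}.$$
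Then $M_r=\mathbb E[\sum_jY_j\mid g,\gamma]$. Integrating first over $g_j$ gives $\mathbb EY_j\le Cr$ and $\mathbb EY_j^2\le Cr$.

The variable $Y_j$ depends only on the projection of $(g;\gamma;\eta)$ onto the span of the orthogonal vectors $(e_j;0;0)$, $(0;e_j;0)$, and $(A_j^0;0;e_j)$. These projections sum to at most $6I$. By (24),
$$\operatorname{Var}M_r\le\operatorname{Var}\sum_jY_j\le Crm .$$
Thus $M_r\le Crm$ with probability at least $1-C/(rm)$.

Summing the failure probabilities over $r=2^{-i}\ge m^{-1/2}/2$, $i\ge0$, gives $Cm^{-1/2}$. Monotonicity of $N_r$ and $M_r$ extends the bounds to all $r\in[m^{-1/2},1]$. The three norm bounds follow from Chebyshev's inequality, since $\sqrt{2/\pi}>3/4$. ∎

### E. Proof of Lemma 3

Let $\vartheta:=0$ if $t<0$ and $f^\top w\le0$, and let $\vartheta:=1$ otherwise. Set $z:=\vartheta w-w_I$, which lies in $\mathcal Z$. By the definition of $I$,
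$$f^\top(z-w)=-f^\top w_I-(1-\vartheta)f^\top w\ge0,\qquad f^\top Az\ge\vartheta f^\top Aw+\tfrac12|I| .$$
Moreover,
$$\vartheta f^\top Aw\ge t_+a^\top w-4|w^\top Wd'|-|(Aw)^\top Wd'| .$$
This is immediate if $t\ge0$ or $\vartheta=0$. In the remaining case $t<0<f^\top w$, so $|t|\,g^\top w<w^\top Wd'$ and therefore $|t\,a^\top w|\le4|w^\top Wd'|$.

Finally,
$$\ell_q(d)\le t_+\|g\|+2\sqrt k\|d'\|-\|d'\|_1 .$$
Combining these inequalities with (14) yields (15). ∎

### F. Proof of Proposition 3

*(a)* In [3], the constraints (7) are written as $A_\zeta\zeta\le b(\bar x)$, where $A_\zeta$ stacks $\pm HK_I$, $\pm K_I$, and $\pm I$. The threshold $\varrho^\star$ is defined so that the following holds. With $\varrho=\varrho^\star$ and $\alpha_g$ set to zero, $\lambda^\top b(\bar x)\ge0$ at every state with $z,\hat z\in\mathcal Z$, for every extreme ray $\lambda$ of $\{\lambda\ge0:A_\zeta^\top\lambda=0\}$ that weights an input row.

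Take the $\lambda$ that gives weight one to the upper limit on $u_1$ and cancels $K_I^\top e_1$ with rows of $\pm I$, at most one for each coordinate. The rows it uses have exactly one linear dependence, so it spans an extreme ray. Its inequality reads $\varrho^\star\ge u_1+\dot u_1/\alpha_u$, with $\dot u$ evaluated at $\zeta=0$.

At a state with $z\in\mathcal Z$ and $\dot z=0$, we have $\hat z=z$, $u=-H^\top Az$, and $\dot u=-k_IH^\top z$. Maximizing over $z\in\mathcal Z$ gives
$$\varrho^\star\ge\frac{\|a+(k_I/\alpha_u)g\|_1}{\|g\|}\ge\frac{\#\{j:s_ja_j\ge1\}}{\|g\|}\ge\frac{c_0}{2}\sqrt m$$
on the event of Lemma 2(b).

*(b)* Let $M:=A+HK$, and let $|\cdot|_1$ denote the sum of the moduli of all entries. Invariance of $\mathcal Z$ forces $M_{ii}+\sum_{j\ne i}|M_{ij}|\le0$ for every $i$. Hence
$$|M|_1\le-2\operatorname{tr}M=-2\tau m-2\sum_je_j^\top HKe_j .$$
Apply Lemma 1(b) with $W=H$ to each $v=\sqrt m\,e_j$, with $\epsilon$ a small constant and $L=\log(1/\epsilon)$. Since $\|Ke_j\|\le\|Me_j\|_1+1$,
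$$|M|_1\le-2\tau m+C\sqrt{L/m}\,|K|_1+C\sqrt\epsilon\,(|M|_1+m).$$
For small $\epsilon$, it follows that
$$|M|_1\le\big(4(-\tau)_++C\sqrt\epsilon\big)m+C\sqrt{L/m}\,|K|_1 .$$

Lemma 1(c), with $k$ proportional to $m$, gives $\|H^\top Ae_j\|_1\ge c'\sqrt m\|Ae_j\|$ for all $j$, where $c'>0$ is absolute. By (A3), $\sum_j\|Ae_j\|\ge\sum_j\|Ae_j\|^2\ge\kappa m$. Since $K=H^\top M-H^\top A$,
$$|K|_1\ge c'\kappa m^{3/2}-\sqrt m\,|M|_1 .$$
Combining the last two displays,
$$(1+C\sqrt L)\,|K|_1\ge\big(c'\kappa-4(-\tau)_+-C\sqrt\epsilon\big)m^{3/2}.$$
When $\epsilon$ and $(-\tau)_+$ are small in terms of $\kappa$, this gives $|K|_1\ge cm^{3/2}$. Some row of $K$ then has $\ell_1$-norm at least $c\sqrt m$, which is the claim. The $O(m)$ events used fail with total probability at most $C/m$. ∎
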